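\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\begin{document}

\title{On deriving the convexity of $p^\top W\log(p)$\\ from the AM--GM inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of Mohan's theorem that $p^\top W\log(p)$ is convex over the positive orthant for every diagonally dominant positive definite M-matrix $W$. For small $t>0$, the rows of $I-tW$ are the exponents of concave monomials. The sum of these monomials is linear at $t=0$, and its derivative in $t$ at that point is $-p^\top W\log(p)$, which proves the theorem. The only inequality needed is the one between the arithmetic and geometric means. The proof applies to every matrix, symmetric or not, with non-positive off-diagonal entries and non-negative row sums. These two conditions are also shown to be necessary.
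\end{abstract}

\begin{IEEEkeywords}
Convexity, entropy, M-matrices, geometric mean, substochastic matrices
\end{IEEEkeywords}

\section{Introduction}
\noindent The easiest way to recognize a convex function is usually to build it from a familiar one by operations that preserve convexity \cite{boyd}. The purpose of this note is to do so for the entropy-like function
\begin{align}
f(p)=p^\top W\log(p)=\sum_{i,j}W_{i,j}\,p_i\log p_j,
\end{align}
which is the negative of the Shannon entropy when $W=I$. Mohan \cite[Theorem 1]{mohan} proved that $f$ is convex when $W$ is a diagonally dominant positive definite M-matrix. This cannot be checked term by term, since $p_i\log p_j$ is neither convex nor concave for $i\neq j$.\\

\noindent Two approaches are available in earlier work. The first goes through the Hessian. In \cite{mohan}, the Hessian is computed, transformed by a congruence into a matrix linear in $p$, and tested at the unit vectors by Schur complements. For matrices with zero row sums, Tom\'e and de Oliveira \cite[Sec.~III\,D]{tome} compute the Hessian and rearrange its quadratic form into a sum of squares, in a study of entropy production. The second approach goes through relative entropy. For symmetric $W$ with row sums $r_i$, the terms of $f$ can be regrouped as
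\begin{align}\label{eq:regroup}
\sum_i r_i\,p_i\log p_i-\sum_{i<j}W_{i,j}(p_i-p_j)\log\frac{p_i}{p_j}.
\end{align}
The first sum is then handled by the convexity of $x\log x$, and the second by the joint convexity of $x\log(x/y)$, which comes from the log-sum inequality. Miller \cite[App.~B.1]{miller} gives this argument for inverses of Laplace kernel matrices. It carries over unchanged to Mohan's theorem, and it is the simplest earlier proof known to the author.\\

\noindent The proof given here needs no Hessian, no regrouping, and no prior fact about entropy. The entries of $W$ are placed in the exponents of a posynomial, where the hypotheses on $W$ become the conditions on the weights of a geometric mean. The device of differentiating a concave family at a linear member is not new: Lindblad \cite{lindblad} used it to deduce the joint convexity of quantum relative entropy from Lieb's concavity theorem \cite{lieb}. For $W=I$, the limit used below is the familiar passage from the Tsallis entropy \cite{tsallis} to the Shannon entropy. The contribution of this note is the choice of $I-tW$ as the matrix of exponents, with which the device yields the whole theorem at once.\\

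\noindent Section II fixes the notation and proves the one fact about monomials that is needed. Section III contains the theorem, a corollary and the converse, each followed by a short discussion. Section IV concludes the note.

\section{Preliminaries}
\noindent The set of vectors in $\mathcal{R}^n$ with strictly positive entries is written $\mathcal{R}^n_+$, and $\log(\cdot)$ acts on such vectors entry by entry. The $i$th unit vector is $e_i$, and $\mathbf{1}$ is the vector of ones. As in \cite{mohan}, positive definite matrices are taken to be symmetric.\\

\noindent \textbf{\underline{Diagonally dominant M-matrix}}: An M-matrix has the form $W=sI-B$, where $B$ has non-negative entries and spectral radius at most $s$ \cite{poole}. It is diagonally dominant if $W_{i,i}\geq\sum_{j\neq i}|W_{i,j}|$ for all $i$. Such a matrix therefore satisfies
\begin{align}\label{eq:cond}
W_{i,j}\leq 0~~\forall\, i\neq j,\qquad \sum_j W_{i,j}\geq 0~~\forall\, i.
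\end{align}

\noindent \textbf{\underline{AM--GM inequality \cite{hlp}}}: If the numbers $x_j$ are positive and the weights $a_j\geq 0$ sum to one, then $\prod_j x_j^{a_j}\leq\sum_j a_jx_j$.\\

\noindent \textbf{\underline{Concave monomials}}: If $a_j\geq0$ and $\sum_j a_j\leq 1$, then $m(p)=\prod_j p_j^{a_j}$ is concave on $\mathcal{R}^n_+$. To prove this classical fact, take $q\in\mathcal{R}^n_+$ and apply AM--GM to the numbers $p_j/q_j$ with weights $a_j$, putting the remaining weight on the number $1$:
\begin{align}
m(p)\leq m(q)\Big(1+\sum_j a_j\Big(\frac{p_j}{q_j}-1\Big)\Big).
\end{align}
Equality holds at $q=p$. Thus $m$ is a minimum of affine functions of $p$, and so it is concave.

\section{The Main Results}
\noindent \textbf{\underline{Theorem 1}}: If $W\in\mathcal{R}^{n\times n}$ satisfies \eqref{eq:cond}, then $f(p)=p^\top W\log(p)$ is convex on $\mathcal{R}^n_+$. In particular, this holds for every diagonally dominant positive definite M-matrix.\\

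\noindent \textbf{\underline{Proof}}: By \eqref{eq:cond}, for all small $t\geq 0$ the matrix $I-tW$ has non-negative entries and row sums at most one. Hence
\begin{align}\label{eq:g}
g_t(p)=\sum_i\prod_j p_j^{(I-tW)_{i,j}}=\sum_i p_i\,e^{-t(W\log p)_i}
\end{align}
is a sum of concave monomials, while $g_0(p)=\sum_i p_i$ is linear. Differentiating \eqref{eq:g} at $t=0$ gives
\begin{align}\label{eq:limit}
f(p)=\lim_{t\downarrow 0}\frac{g_0(p)-g_t(p)}{t}.
\end{align}
This is a pointwise limit of convex functions, and is therefore convex. \hfill$\blacksquare$\\

\noindent Here ``small'' means $tW_{i,i}\leq 1$ for all $i$, a condition that does not involve $p$. As an example, for $0\leq t\leq 1/2$,
\begin{align}
W=\begin{bmatrix}2&-1\\-1&2\end{bmatrix}
~\text{ gives }~
g_t=p_1^{1-2t}p_2^{t}+p_1^{t}p_2^{1-2t}.
\end{align}
Each hypothesis has a single role. The M-matrix sign pattern makes the exponents non-negative, and diagonal dominance keeps the degree of each monomial at most one. Symmetry and positive definiteness are not used.\\

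\noindent In comparison, the proof through \eqref{eq:regroup} must first establish that identity, and then treat two kinds of terms by two separate convexity results. Those results, for $x\log x$ and $x\log(x/y)$, are themselves the cases
\begin{align}
W=\begin{bmatrix}1\end{bmatrix}\quad\text{and}\quad
W=\begin{bmatrix}1&-1\\0&0\end{bmatrix}
\end{align}
of Theorem 1. That route thus reduces the theorem to two of its special cases, which still have to be proved. The argument above has no such reduction, and it is no longer for a general $W$ than for these two. What it gives up is information about strict convexity, which a limit need not preserve and which is not asserted in \cite[Theorem 1]{mohan}. The corollary in \cite{mohan} follows by the substitution used there.\\

\noindent \textbf{\underline{Corollary 2}}: Let $V$ be a diagonally dominant positive definite M-matrix and let $W=V^{-1}$. Then $p^\top\log(Wp)$ is convex on $\mathcal{R}^n_+$.\\

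\noindent \textbf{\underline{Proof}}: The inverse of a nonsingular M-matrix has non-negative entries \cite{poole}, and it has no zero row. So the linear map $p\mapsto q=Wp$ sends $\mathcal{R}^n_+$ into itself. Since $p=Vq$ and $V$ is symmetric,
\begin{align}
p^\top\log(Wp)=q^\top V\log(q).
\end{align}
The right side is convex in $q$ by Theorem 1, and hence in $p$. \hfill$\blacksquare$\\

\noindent When $W$ is a similarity matrix, this function is the negative of the similarity-sensitive entropy studied in \cite{miller}. The last result returns to $f$ and shows that the proof of Theorem 1 covers every matrix for which its conclusion is true.\\

\noindent \textbf{\underline{Theorem 3}}: If $W\in\mathcal{R}^{n\times n}$ and $f(p)=p^\top W\log(p)$ is convex on $\mathcal{R}^n_+$, then $W$ satisfies \eqref{eq:cond}.\\

\noindent \textbf{\underline{Proof}}: Convexity in the coordinate $p_j$ gives
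\begin{align}
0\leq p_j^2\,\frac{\partial^2 f}{\partial p_j^2}=W_{j,j}\,p_j-\sum_{k\neq j}W_{k,j}\,p_k
\end{align}
for all $p\in\mathcal{R}^n_+$. Letting $p\to e_i$ with $i\neq j$ yields $W_{i,j}\leq0$. Next, for each $p\in\mathcal{R}^n_+$, the function
\begin{align}
f(sp)=s f(p)+(p^\top W\mathbf{1})\,s\log s
\end{align}
is convex in $s>0$. Its second derivative at $s=1$ is $p^\top W\mathbf{1}$, which must therefore be non-negative. Letting $p\to e_i$ yields $\sum_j W_{i,j}\geq0$. \hfill$\blacksquare$\\

\noindent For symmetric $W$, this necessity is already implicit in the Schur complement computation of \cite{mohan}. The concluding section of that paper asks for necessary and sufficient conditions, mentioning the symmetry assumption in particular. Theorems 1 and 3 supply them for $p^\top W\log(p)$.

\section{Conclusion}
\noindent The function $p^\top W\log(p)$ is convex exactly when $I-tW$ is substochastic (non-negative, with row sums at most one) for small $t>0$. Its convexity is then the infinitesimal form of the concavity of weighted geometric means. The argument relies on the logarithm to turn the rows of a matrix into monomials. Whether other means can play the same part for $p^\top W\phi(p)$, with $\phi$ different from the logarithm, is left for future work.

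\end{document}
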